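# Scheduling to Learn Adaptively: The Optimal Tradeoff Between Capacity and Response Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples arrive in an arbitrary pattern, at most $\eta$ per slot, and are labeled by $M$ noisy classifiers of limited capacity. The utility of a sample is its weighted accuracy minus its response time. The benchmark knows all arrivals in advance and chooses each query after seeing the earlier labels. We ask by what factor $\Gamma$ its response time must be stretched for an online algorithm to match it while keeping a $1-\epsilon$ fraction of its accuracy. Suppose the online algorithm has $c\ge1$ times the capacity of the benchmark, and let $n=\min\{\eta,M\}$. We show that $\Gamma=O(n^{1/\lfloor c\rfloor}\log M)$ is achievable and that $\Gamma=\Omega(n^{1/\lfloor c\rfloor}/\log^3n)$ is necessary. The upper bound holds for the exact accuracy, any number of classes, and dependent classifiers. For non-integer $c$ it loses no accuracy. Against benchmarks whose schedule ignores the labels, $\Gamma=O(\log M)$ suffices for every $\eta$. Unknown one-coin confusion matrices cost an additive $O(\log T)$ over $T$ slots.

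## 1 Introduction

In the model of Dawid and Skene [1], the true label of a sample is inferred from the answers of unreliable classifiers. When samples arrive as a stream, they compete for these classifiers. Every label given to one sample is a label that another must wait for or do without.

Scarce labels are best spent sequentially. A few answers settle an easy sample, and for a hard one they indicate which classifier to ask next. But a sequential test cannot continue until its last query is answered, so one congested classifier stalls it. It is therefore unclear whether the statistical gain of sequential testing can be kept under unpredictable arrivals without a large increase in delay.

We determine the worst-case increase up to logarithmic factors. It is logarithmic in $M$ when the number of arrivals per slot is bounded, and polynomial in general. Its exponent drops each time the capacity reaches another integer multiple of the benchmark's capacity, and stays constant in between.

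### 1.1 Related Work

Our starting point is the work of Vaze and Rathod [2], who introduced the objective of weighted accuracy minus response time under arbitrary arrivals. For two classes they report a competitive ratio of $\frac12-O(\log T/T)$. They replace accuracy by a submodular function of the set of classifiers used, so their benchmark does not react to the labels it receives. With the exact binary accuracy, a coin toss already earns half of the weight. This is why we aim for a $1-\epsilon$ fraction.

Sequential testing of a single sample goes back to Chernoff [3]; see also [4]. For streams, [5, 6, 7] study which stochastic arrival rates can be sustained, with stability as the criterion. Lykouris and Weng [8] study accuracy and congestion when jobs can be deferred to a slow reviewer. Drift methods cover arbitrary arrivals [9, 10], but against benchmarks that are feasible over windows of a fixed length.

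Extra capacity is a standard device in flow time scheduling [11]. It gives constant competitive ratios on unrelated machines [12] and for broad classes of packing constraints [13, 14, 15]. Logarithmic speed suffices for general packing constraints [16]. A job in these models is a fixed scalar amount of work. Here it is a decision tree chosen by the scheduler, with precedence between queries.

We borrow exponential prices and virtual queues [17, 9], random initial delays [18], polynomial load potentials [19], pointer chasing [20], and the moment estimator of [21]. The new parts are the reduction to $\lfloor c\rfloor$ moving time scales and the matching lower bound.

### 1.2 Our contributions

- With known statistics, we give an online algorithm with stretch $O(n^{1/\lfloor c\rfloor}\log M)$ against every adaptive offline algorithm (Theorem 7). For $c=1$ and constant $\eta$, as in [2], this is $O(\log M)$.
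- With unknown one-coin confusion matrices, the same guarantee holds up to an additive $O(\log T)$ (Theorem 8). No gap between incremental utilities is assumed.
- Against offline algorithms whose schedule ignores the labels, the stretch is $O(\log M)$ for every $\eta$ (Theorem 9).
- For every $c\ge1$ and small constant $\epsilon$, every randomized online algorithm has stretch $\Omega(n^{1/\lfloor c\rfloor}/\log^3n)$ (Theorem 10). By Theorem 9, this polynomial is caused by adaptivity to the labels.

## 2 System Model

Time is slotted, and there are $M\ge2$ classifiers. A set $A(t)$ of at most $\eta$ samples arrives at the start of slot $t$. We allow $\eta=\infty$ and write $n=\min\{\eta,M\}$. The input is finite and fixed in advance.

Sample $s$ has an arrival slot $a_s$ and a weight $w_s\ge0$. Its true label $Y_s$ and the classifiers' labels $L_1(s),\dots,L_M(s)$ are drawn once from a joint law $P_s$ on a finite set, independently across samples. In the *genie setting*, $P_s$ and $w_s$ are announced on arrival. The Dawid–Skene model is the case where the labels are independent given $Y_s$.

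An algorithm has *capacity* $c$ if each classifier can label $\lfloor ct\rfloor-\lfloor c(t-1)\rfloor$ samples in slot $t$. Several classifiers may label one sample in the same slot. Labels are returned at the end of the slot.

Sample $s$ exits with a declared label at the end of some slot $t_{e,s}$. Its response time is $t_{e,s}-a_s+1$, the number of slots in which it is present. This is one more than in [2]. Define
$$\mathsf{Acc}=\sum_sw_s\Pr(s\text{ is declared correctly}),\qquad \mathsf{Res}=\sum_s\mathbb E[t_{e,s}-a_s+1],\qquad \mathcal U=\mathsf{Acc}-\mathsf{Res}.$$

An *offline algorithm* has capacity $1$. It knows all arrivals, weights and laws, and may base each decision on all labels obtained so far. An *online algorithm* has capacity $c\ge1$ and does not know future arrivals.

**Definition 1.** An online algorithm $\mathsf{alg}$ is *$(\epsilon,\Gamma)$-competitive* if, for every input and every offline algorithm $\mathsf B$,
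$$\mathcal U(\mathsf{alg})\ \ge\ (1-\epsilon)\,\mathsf{Acc}(\mathsf B)-\Gamma\,\mathsf{Res}(\mathsf B).\tag{1}$$
We call $\Gamma\ge1$ the *stretch*.

**Remark 2.** Suppose some offline algorithm has mean accuracy $\alpha$ and mean response time $F$. Set all weights to $\Gamma F/\epsilon$. Then (1) gives mean accuracy at least $\alpha-2\epsilon$ and mean response time $O(\Gamma F/\epsilon)$. Also, (1) with $\epsilon=0$ gives the ordinary competitive ratio $\Gamma$ for the *Bayes cost* $\sum_sw_s-\mathcal U$, which is weighted error plus response time.

We first separate an offline algorithm into rules for single samples.

**Definition 3.** A *test* $\pi$ for a sample acts at ages $1,2,\dots$. At each age it queries a set of unused classifiers, possibly empty, and then exits with a label or continues. It uses only that sample's observed labels and private randomness. Write $\mathrm{acc}(\pi)$ for its accuracy and $\mathrm{res}(\pi)$ for its expected exit age. A family $(\pi_s)$ is *$\rho$-feasible* if
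$$\sum_s\Pr(\pi_s\text{ queries }m\text{ at age }t-a_s+1)\le\rho\qquad\text{for all }m,t.$$

**Proposition 4.** *For every offline $\mathsf B$ and $\rho\in(0,1]$ there is a $\rho$-feasible family $(\pi^*_s)$ with $\sum_sw_s\mathrm{acc}(\pi_s^*)\ge\rho\,\mathsf{Acc}(\mathsf B)$ and $\sum_s\mathrm{res}(\pi_s^*)\le\mathsf{Res}(\mathsf B)$.*

**Proof:** Treat the coins of $\mathsf B$ and the labels of the other samples as private randomness for $s$. The handling of $s$ by $\mathsf B$ is then a test. Taking expectations in the capacity constraints shows that these tests are $1$-feasible. Run each with probability $\rho$, and otherwise exit at once. $\Box$

Hidden constants depend only on $c$ and $\epsilon$ unless stated otherwise.

## 3 Algorithms

### 3.1 Genie Setting

Each arriving sample selects a test at the current prices. The tests are then run with random delays in $k=\lfloor c\rfloor$ separate shares of the capacity, which we call *lanes*. Each lane serves one time scale.

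Only a range of scales of ratio about $n$ matters at any moment. If some classifier has a backlog of $G$, the benchmark pays about $G$ per slot in delay. It then costs little more to delay all the $O(n)$ labeled arrivals per slot by $G/n$. The $k$ lanes divide this range into ratios of $n^{1/k}$. The algorithm tracks $G$ through its own spending.

**Parameters.** Fix $\rho\in[\frac12,1]$ with $k\rho<c$. Choose $\theta\le1/20$, with $1/\theta$ an integer, such that
$$k\rho(1+10\theta)+2\theta\le c.\tag{2}$$
Set
$$\mu=\rho(1+\theta),\quad H=8/\theta^2,\quad S=\lceil11n^{1/k}\rceil,\quad h=\lceil C_1\log M\rceil,\quad\Gamma=C_2Sh,$$
where $C_1$ and then $C_2$ are sufficiently large constants. Group the slots into *frames* of $h$ slots. Let $f_s$ be the frame in which $s$ arrives.

**Epochs and plans.** Samples are handled in arrival order and grouped into *epochs*. An epoch has a scale $g\in\{1,2,4,\dots\}$. Put $d_0=0$, $d_i=gS^i$ for $1\le i\le k$, and $G=d_k$. Ages in $(d_{i-1},d_i]$ belong to lane $i$.

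A *plan* is a deterministic test truncated at age $G$. If it has not exited by then, it *falls back*: it receives all remaining labels and declares the most probable class. Its exit age is then counted as $G$. Let $x_{i,m}(\pi)$ be the probability that plan $\pi$ queries $m$ at an age in lane $i$.

Each epoch has its own virtual queues $q_{i,m}$, initially zero, and price functions
$$\varphi_i(q)=\frac{g}{20HM}\left(e^{\theta q/(12d_i)}-1\right).$$

> **Algorithm 1: Planning.** Start the first epoch with $g=1$.
>
> 1. When $s$ arrives, set $\beta_{i,m}=\varphi_i(q_{i,m}+1)$. Choose the plan $\pi_s$ that maximizes
> $$\frac{w_s}{\Gamma}\mathrm{acc}(\pi)-\frac12\mathrm{res}(\pi)-\sum_{i,m}\beta_{i,m}x_{i,m}(\pi).\tag{3}$$
> The last sum, evaluated at $\pi_s$, is the *payment* of $s$.
> 2. Add $x_{i,m}(\pi_s)$ to $q_{i,m}$. Add $\frac12\mathrm{res}(\pi_s)$ and $\theta/4$ times the payment to the epoch's *expense*.
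> 3. At the end of every slot, replace each $q_{i,m}$ by $(q_{i,m}-\mu)^+$.
> 4. Once the expense reaches $hG^2$, the epoch is *overloaded*. Start a new epoch immediately, with scale $2g$.
> 5. If the epoch reaches the end of its $HG$-th frame without overloading, it is *calm*. Start a new epoch in the next frame, with scale $\max\{1,g/2\}$.

The plans and epochs are deterministic functions of the input. Let $b_e$ be the frame in which epoch $e$ starts, and let $\mathcal E$ be the total expense of all epochs.

> **Algorithm 2: Execution.** A sample whose plan exits at once without a query leaves in its arrival slot. Call the other samples *active*. For an active sample $s$ of epoch $e$:
>
> 1. For each lane $i$, put $J_i=d_i/\theta$ and $v_i(f)=f+\big(8J_i-\lfloor\theta(f-b_e)\rfloor\big)^+$. Draw $U_{s,i}$ independently and uniformly from $\{0,\dots,J_i-1\}$.
> 2. Carry out age $j\in(d_{i-1},d_i]$ of the plan in lane $i$, during frame $v_i(f_s)+J_i+U_{s,i}+j$.
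> 3. If a classifier gets more than $\rho(1+10\theta)h$ requests in one lane and frame, all samples making them are *bumped*.
> 4. Samples that are bumped or fall back join one *fallback queue*. In each frame, up to $\lceil\theta h\rceil$ of them, earliest epoch first, receive all their remaining labels. Each exits with the label its plan would have declared.

The first lemma compares the plans with any feasible family. The second charges the real delay to the expense. Both are proved in the Appendix.

**Lemma 5.** *For every $\rho$-feasible family $(\pi_s^*)$,*
$$\sum_s\frac{w_s}\Gamma\mathrm{acc}(\pi_s)-\frac{\mathcal E}2\ \ge\ \sum_s\Big(\frac{w_s}\Gamma\mathrm{acc}(\pi^*_s)-\mathrm{res}(\pi_s^*)\Big).$$

**Lemma 6.** *Algorithm 2 respects capacity $c$ and has $\mathsf{Res}\le\Gamma\mathcal E/2$. This remains true if Algorithm 1 is run on laws $\hat P_s$ such that the true laws satisfy $P_s\le(1+\theta)\hat P_s$ pointwise.*

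**Theorem 7.** *For every $c\ge1$ and $\epsilon\in(0,\frac12]$ there is an $(\epsilon,\Gamma)$-competitive online algorithm with*
$$\Gamma=O\big(n^{1/\lfloor c\rfloor}\log M\big).$$
*If $c$ is not an integer, this also holds with $\epsilon=0$. The bound does not depend on the weights, the horizon, the number of classes or the laws $P_s$.*

**Proof:** Take $\rho=1-\epsilon$, so that $k\rho<c$ in both cases. Every sample gets the label declared by its plan, so $\mathsf{Acc}=\sum_sw_s\mathrm{acc}(\pi_s)$. Multiply Lemma 5 by $\Gamma$, and apply Lemma 6 and Proposition 4. $\Box$

### 3.2 Pricing Algorithm with Learning

Now consider the one-coin model of [2]. There are two equally likely classes and $M\ge3$ conditionally independent classifiers. Classifier $m$ is correct with unknown probability $p_m\in[\frac12+\zeta,1-\zeta]$, where $\zeta>0$ is known. Arrivals last $T$ slots, with $1\le|A(t)|\le\eta<\infty$, and $w_s\le w_{\max}$.

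> **Algorithm 3: Planning with Learning.**
>
> 1. In each of the first $T_L$ slots, give one arrival all $M$ labels, coded as $\pm1$. Release every arrival in its arrival slot.
> 2. Let $N_{mm'}$ be the empirical mean of $L_mL_{m'}$. For each $m$, fix two other classifiers $a,b$. Estimate $2p_m-1$ by $\sqrt{N_{ma}N_{mb}/N_{ab}}$, clipped to the allowed range. If this is undefined, use any allowed value.
> 3. Run Algorithms 1 and 2 on the remaining samples, with the estimated laws.

**Theorem 8.** *For every $c\ge1$ and $\epsilon\in(0,\frac12]$, Algorithm 3 with $T_L=\Theta(\log T)$ satisfies, for every offline $\mathsf B$,*
$$\mathcal U\ \ge\ (1-\epsilon)\mathsf{Acc}(\mathsf B)-O\big(n^{1/\lfloor c\rfloor}\log M\big)\,\mathsf{Res}(\mathsf B)-O(\log T).$$
*The constants in $T_L$ and in the last term also depend on $M,\eta,\zeta$ and $w_{\max}$.*

### 3.3 Label-Blind Benchmarks

An offline algorithm is *label-blind* if its queries and exit slots do not depend on the labels it receives. Its final declarations may depend on them. Such an algorithm imposes no precedence between queries, so all time scales can share the same capacity.

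**Theorem 9.** *Let $c\ge1$ and $\epsilon\in(0,\frac12]$, or let $c>1$ and $\epsilon=0$. There is a deterministic online algorithm that satisfies (1) with $\Gamma=O(\log M)$ for every label-blind $\mathsf B$ and every $\eta$.*

## 4 Lower Bound

**Theorem 10.** *For every $c\ge1$ there is an $\epsilon>0$ such that, for all large $n$, every $(\epsilon,\Gamma)$-competitive randomized online algorithm has*
$$\Gamma=\Omega\big(n^{1/\lfloor c\rfloor}/\log^3n\big).$$
*The same bound holds for the competitive ratio for the Bayes cost. Both bounds hold with two classes and dependent classifiers. They also hold in the multi-class Dawid–Skene model with common confusion matrices and sample-dependent priors.*

The hard input has $k+1$ levels of samples, with tests of lengths $1,S,\dots,S^k$. Each level works on a region of classifiers that contains the region of the level below. The smaller regions move at random.

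A sample can avoid the region below it by first running a slow preliminary test tailored to that region's position. The offline algorithm knows the position in advance, so its levels never collide. An online algorithm learns it too late, and all $k+1$ levels then need the innermost region. Since $c<k+1$, the algorithm must abandon samples or keep waiting for regions to move. The proof is in Section 6.5.

## 5 Conclusions

Keeping the accuracy of an adaptive offline algorithm costs a factor $n^{1/\lfloor c\rfloor}$ in response time, up to logarithmic factors in $M$. For non-integer $c$, this is also the optimal competitive ratio for weighted error plus response time.

The results have two limits. First, the scheduler solves one single-sample problem (3) per arrival, and we do not claim that this takes time polynomial in $M$. Second, the lower bound uses laws that vary across samples. For the binary one-coin model with large $\eta$, the stretch could be smaller than Theorem 7 gives.

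## 6 Appendix

### 6.1 Proof of Lemma 5

Let the last nonempty epoch run to its end. Every calm epoch of scale $g\ge2$ can be matched to a distinct earlier overloaded epoch of scale $g/2$. An overloaded epoch has expense at least $hG^2$. Hence
$$\sum_{e:\,g_e\ge2}hG_e^2\le5\,\mathcal E.\tag{4}$$

Fix an epoch $e$, with expense $\mathcal E_e$ and total payment $\mathrm{Pay}$. Sums over $s$ below are over its samples. For the analysis, let its queues keep draining after it ends. Let $q_{i,m}(t)$ be the value after the drain in slot $t$, and put
$$\Phi=\sum_{i,m}\int_0^{q_{i,m}}\varphi_i(q)\,dq,\qquad \Pi=\sum_{t,i,m}\varphi_i(q_{i,m}(t)).$$
Since $x_{i,m}\le1$, an arrival raises $\Phi$ by at most its payment. The drain in slot $t$ lowers $\Phi$ by at least $\mu\sum_{i,m}\varphi_i(q_{i,m}(t))$; this includes queues that hit zero, because $\varphi_i(0)=0$. As $\Phi$ starts at zero and stays nonnegative,
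$$\mathrm{Pay}\ge\mu\Pi.\tag{5}$$

Truncate each $\pi_s^*$ at age $G$. This does not lower its accuracy or raise its exit age, and it makes the test a mixture of plans.

Consider a query of $\pi_s^*$ to $m$ at an age $j$ in lane $i$, and let $t=a_s+j-1$. Between the arrival of $s$ and the end of slot $t$, the queue $q_{i,m}$ falls by at most $\mu j\le2d_i$. So the price seen by $s$ satisfies
$$\beta_{i,m}\le\varphi_i\big(q_{i,m}(t)+3d_i\big)=e^{\theta/4}\varphi_i(q_{i,m}(t))+\varphi_i(3d_i)\le\Big(1+\frac\theta2\Big)\varphi_i(q_{i,m}(t))+\frac g{20HM}.$$
Let $Q^*$ be the expected number of queries that these tests make at ages up to $G$, and put $\Delta_e=gQ^*/(20HM)$. By $\rho$-feasibility and (5), the tests would pay in total at most
$$\rho(1+\theta/2)\Pi+\Delta_e\le(1-\theta/4)\mathrm{Pay}+\Delta_e.$$
Each $\pi_s$ maximizes (3). Summing over the epoch and rearranging gives
$$\sum_s\frac{w_s}\Gamma\mathrm{acc}(\pi_s)-\mathcal E_e\ \ge\ \sum_s\Big(\frac{w_s}\Gamma\mathrm{acc}(\pi_s^*)-\frac12\mathrm{res}(\pi_s^*)\Big)-\Delta_e.\tag{6}$$

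Each sample makes at most $M$ queries. So if $g=1$, then $\Delta_e\le\frac12\sum_s\mathrm{res}(\pi_s^*)$. For any $g$, the queries counted by $Q^*$ lie within $hHG+G$ slots. Thus $Q^*\le2MhHG$ and $\Delta_e\le hG^2/10$. By (4), the epochs with $g\ge2$ contribute at most $\mathcal E/2$ to $\sum_e\Delta_e$. Summing (6) over all epochs proves the lemma. $\Box$

### 6.2 Proof of Lemma 6

A classifier can give at least $ch-1$ labels in a frame. The lanes and the fallback queue ask for at most $k\rho(1+10\theta)h+\theta h+1$. By (2), this fits once $h\ge2/\theta$.

Below, $x_{i,m}$, $\mathrm{res}$ and $\mathcal E$ are computed under the planning laws. The true probability of any event about a single plan is at most $1+\theta$ times its planned probability.

**Step 1: planned loads.** Fix an epoch. Before its last sample, $\Phi\le\mathrm{Pay}\le4hG^2/\theta$. With $y=\theta q_{i,m}/(12d_i)$, this gives
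$$e^y-1-y\le7hHMS^{2k}.$$
The last sample adds at most one to each queue. Since $S^k=O(M)$, a large enough $C_1$ ensures $q_{i,m}\le hd_i$ at all times. Hence the epoch's arrivals in any $u$ consecutive frames satisfy
$$\sum_sx_{i,m}(\pi_s)\le\mu hu+hd_i.\tag{7}$$

A sample that falls back is counted with age $G$. The planned expected number of such samples is therefore at most $2hG+1$.

An active plan surely makes a query or falls back, since otherwise exiting at once would improve (3). Let $N_e$ be the number of active samples in the epoch. It is at most the number of arrivals, and at most the planned number of queries plus fallbacks. So
$$N_e\le\min\{\eta hHG,\ kM(2hHG+hG)+3hG\}\le6kH\,nhG.\tag{8}$$

**Step 2: timing.** A sample uses lane $i$ only in frames in $(f_s+J_i,\ f_s+11J_i]$. Since $J_{i+1}\ge11J_i$, its ages are carried out in the right order.

The function $v_i$ is nondecreasing. So epoch $e$ uses lane $i$ only in frames in
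$$\big(b_e+8J_i,\ \ v_i(b_{e+1})+3J_i\big].$$
If $e$ is overloaded, the right endpoint is at most $b_{e+1}+11J_i$, and the next epoch's interval starts at $b_{e+1}+16J_i$. If $e$ is calm, then $\theta HG\ge8J_i$, so the right endpoint is $b_{e+1}+3J_i$. The next interval then starts at $b_{e+1}+4J_i$ or later. Thus different epochs never use the same lane in the same frame.

**Step 3: bumps are rare.** Consider an imaginary run in which every request is granted. Its requests include the real ones and are independent across samples.

Fix a lane $i$, a classifier $m$ and a frame. Because of $U_{s,i}$, sample $s$ makes a request there with probability at most $(1+\theta)x_{i,m}(\pi_s)/J_i$. It can do so only if $v_i(f_s)$ lies in a fixed range of $J_i+d_i$ consecutive values. Such samples arrive within $(J_i+d_i)/(1-\theta)+1$ frames. By (7), the expected number of requests is at most
$$(1+\theta)\,h\left[\mu\Big(\frac{1+\theta}{1-\theta}+\theta\Big)+\theta\right]\le\rho(1+9\theta)h.$$
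By a Chernoff bound for the other samples, a given request is bumped with probability $e^{-\Omega(\theta^2h)}$. A sample makes at most $M$ requests. For large $C_1$, it is therefore bumped with probability at most
$$\kappa=1/(6kHnS^k).$$

**Step 4: samples that exit from a lane.** A sample that exits at age $j$ in lane $i$ has response time $O(hd_i)$. Here $d_1=Sg$, and $d_i\le Sj$ for $i\ge2$. These samples and the inactive ones therefore contribute
$$O(Sh)\Big(\mathcal E+\sum_eg_eN_e\Big)$$
to $\mathsf{Res}$. If $g_e=1$, then $N_e\le2\mathcal E_e$. Otherwise, (8) and $g_en\le G_e$ give $g_eN_e=O(hG_e^2)$. By (4),
$$\sum_eg_eN_e=O(\mathcal E).\tag{9}$$
The contribution is thus $O(Sh\,\mathcal E)$.

**Step 5: the fallback queue.** Let $Z_e$ be the number of samples of epoch $e$ that join this queue. By Step 2, the $Z_e$ are independent. Write $Z_e\le Z_e'+Z_e''$, where $Z'_e$ counts fallbacks in the imaginary run and $Z''_e$ counts bumps.

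The variable $Z_e'$ is a sum of independent indicators. Its mean $z$ satisfies $z\le4hG_e$ and $G_ez\le4\mathcal E_e$, and its second moment is at most $z^2+z$. Also $Z_e''\le N_e$ and $\mathbb EZ_e''\le\kappa N_e$. With (8), these give
$$\mathbb EZ_e\le5hG_e,\qquad hG_e\,\mathbb EZ_e+\mathbb EZ_e^2=O(h)\,(\mathcal E_e+g_eN_e).\tag{10}$$

Put $X_e=Z_e/(\theta h)$ and $B=12/\theta$, so that $\mathbb EX_e\le BG_e$. Earlier epochs have priority. So all queued samples of epochs up to $e$ have left by frame $D_e$, where $D_0=0$ and
$$D_e=\max\{D_{e-1},\ b_{e+1}+11G_e/\theta\}+1+X_e.$$
Define
$$V_e=(D_e-b_{e+1}-3BG_{e+1})^+,\qquad W_e=(V_{e-1}-2BG_e)^+.$$
We always have $G_{e+1}\ge G_e/2$. In addition, either $G_{e+1}=2G_e$ or $b_{e+1}-b_e=HG_e\ge6BG_e$. In both cases the recursion gives $V_e\le W_e+X_e$. Therefore
$$V_e^2\le V_{e-1}^2-4BG_eW_e+2X_eW_e+X_e^2.$$
Since $X_e$ is independent of $W_e$ and $V_0=0$, taking expectations and summing yields
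$$\sum_e2BG_e\,\mathbb EW_e\le\sum_e\mathbb EX_e^2.$$

A queued sample of epoch $e$ has response time at most $h\,(O(G_e)+W_e+X_e)$. By independence and the last inequality, the expected total over queued samples is
$$O\Big(\sum_e\big(hG_e\,\mathbb EZ_e+\mathbb EZ_e^2\big)\Big).$$
By (9) and (10), this is $O(h\,\mathcal E)$.

Altogether $\mathsf{Res}=O(Sh\,\mathcal E)$. The constant does not depend on the weights, and hence not on $C_2$. Choosing $C_2$ large proves the lemma. $\Box$

### 6.3 Proof of Theorem 8

Take $\rho=1-\epsilon/2$ and $\delta=\min\{\theta,\epsilon/6\}$. For $m\ne m'$ we have
$$\mathbb E[L_mL_{m'}]=(2p_m-1)(2p_{m'}-1)\ge4\zeta^2.$$
By Hoeffding's inequality, $T_L=O(\xi^{-2}\log(MT))$ slots estimate all these moments within $\xi$, with probability at least $1-T^{-2}$. Each $p_m$ and $1-p_m$ is then estimated within a factor $1+O(\xi/\zeta^3)$. Choose $\xi$ to be a small multiple of $\delta\zeta^3/M$. The estimated and true joint laws are then within a factor $1+\delta$ of each other.

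Condition on this event, which is independent of the later samples. Apply Proposition 4 with $\rho/(1+\delta)$, and keep the tests of the later samples. They are $\rho$-feasible under the estimated laws. Apply Lemma 5 under those laws, multiply by $\Gamma/(1+\delta)$, and use Lemma 6 with $C_2$ doubled. The later samples have utility at least
$$\rho(1+\delta)^{-3}\big(\mathsf{Acc}(\mathsf B)-\eta w_{\max}T_L\big)-\Gamma\,\mathsf{Res}(\mathsf B),$$
and $\rho(1+\delta)^{-3}\ge1-\epsilon$. The samples of the learning phase have utility at least $-\eta T_L$.

It remains to bound the loss when estimation fails. Comparing with an immediate exit in (3) shows that each sample adds at most $w_{\max}+1$ to the expense. So an epoch can overload only if $G\le\eta H(w_{\max}+1)$. Lane delays are thus bounded independently of $T$, and each wait in the fallback queue is $O(T)$. The total response time is always $O(T^2)$, so failure costs $O(1)$ in expectation. $\Box$

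### 6.4 Proof of Theorem 9

Let $\rho=1-\epsilon$, and choose $\theta\in(0,1]$ with $\mu=\rho(1+\theta)<c$. Put $\nu=\lceil\log_2(16M)\rceil$ and $\Lambda=18\nu/\theta$. For each level $l\ge0$ and classifier $m$, keep a virtual queue $q_{l,m}$ that drains by $\mu$ per slot. Its price function is
$$\varphi_l(q)=2^l\big(q/(\Lambda2^l)\big)^\nu.$$
An arriving sample chooses a set $V$ of classifiers and a level $j$ to maximize
$$\frac{w_s}\Gamma\mathrm{acc}_s(V)-\frac{2^j}4-\sum_{m\in V}\sum_{l\ge j}\varphi_l(q_{l,m}+1),$$
where $\mathrm{acc}_s(V)$ is the best accuracy attainable from the labels in $V$. It adds one to each queue in this sum and requests all of $V$. Each classifier serves the lowest level first. The sample exits when its requests have been served.

We always have $q_{l,m}\le\Lambda2^l$. A choice that exceeded this would pay more than $2^l$ for that queue, and moving to level $l+1$ would be better. So at most $\mu u+\Lambda2^j$ requests of level at most $j$ reach a classifier in $u$ consecutive slots. A period of $u$ slots in which it is fully busy with such requests, starting with none pending, satisfies $cu-1\le\mu u+\Lambda2^j$. A sample of level $j$ therefore has response time $O(\Lambda2^j)$.

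Now apply Proposition 4 to a label-blind $\mathsf B$. Each resulting test is a mixture of tests with a fixed query set and a fixed exit age $r$. Offer that set at level $j=\lceil\log_2r\rceil$. If its query to $m$ occurs in slot $t$, then at arrival $q_{l,m}+1\le q_{l,m}(t)+3\cdot2^j$.

Considering whether $q\ge2\nu\Delta/\theta$ shows that
$$(q+\Delta)^\nu\le(1+\theta)q^\nu+(3\nu\Delta/\theta)^\nu.$$
So the price of this query is at most
$$(1+\theta)\sum_l\varphi_l(q_{l,m}(t))+\sum_{l\ge j}2^l\,2^{(j-l-1)\nu}\le(1+\theta)\sum_l\varphi_l(q_{l,m}(t))+\frac{2^j}{8M}.$$
By $\rho$-feasibility, the first terms have expected total at most $\mu\sum_{t,l,m}\varphi_l(q_{l,m}(t))$. As in (5), this is at most the algorithm's total payment. The second terms and the level cost total at most $\frac382^j\le r$ per sample. If $j_s$ is the level chosen by $s$, optimality of the choices gives
$$\frac{\mathsf{Acc}}\Gamma-\frac14\sum_s2^{j_s}\ \ge\ \frac{\rho\,\mathsf{Acc}(\mathsf B)}\Gamma-\mathsf{Res}(\mathsf B).$$
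Taking $\Gamma$ to be a large multiple of $\Lambda$ gives (1). $\Box$

### 6.5 Proof of Theorem 10

Symbols in this section are independent of those in Section 3. Let $k=\lfloor c\rfloor$. Choose a small constant $\gamma>0$ with $1/\gamma$ an integer, then a large integer $C$, and then a large even integer $D$. Let $S\to\infty$. Let $h=\Theta(\log S)$, with a large enough constant and with $\gamma h$ an integer. We construct a random input and include its randomness in all expectations.

**Chains.** A *station* is a group of $D$ classifiers indexed by $\mathbb Z_D$. A *chain* of length $\ell$ has steps $1,\dots,\ell$, which are disjoint nonempty sets of stations. Each classifier in the chain reports an *item*. The items are independent and uniform in $\mathbb Z_D^{\ell-1}\times\mathbb G$, for a finite abelian group $\mathbb G$.

Each step has a *key* in $\mathbb Z_D$. The *needed* items of the step are those at that index in each of its stations. The first key is uniform and is announced with the sample. The key of step $j+1$ is the sum of the $j$-th coordinates of the needed items of steps $1,\dots,j$. The *output* of the chain is the sum of the last coordinates of all its needed items.

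**Regions.** A *$j$-block* is an aligned interval of $hS^j$ slots, and a frame is a $0$-block. Arrivals last $T=hS^{k+1}$ slots.

Let $Q=[h]\times[C]$. A *pattern* is a subset of $Q$ with exactly one element $(l,\cdot)$ for each $l\in[h]$. For $1\le j\le k$, give each $j$-block an independent uniform pattern. Let $R_j(t)$ be the pattern of the $j$-block containing slot $t$. Define
$$X_i(t)=\{u\in Q^k:\ u_j\in R_j(t)\text{ for all }j>i\},\qquad0\le i\le k.$$
Then $X_0(t)\subset\dots\subset X_k(t)=Q^k$ and $|X_0(t)|=h^k$. The set $X_i$ is constant on each $(i+1)$-block.

There is a *main station* for each pair $(\lambda,u)\in\mathbb Z_{CS^k}\times Q^k$. For each $1\le i\le k$ there is also a ring of $6Ch^2S^k$ *gate stations*.

**Samples.** For $0\le i\le k$, at the start of each $i$-block, $(1-\gamma)hD$ samples of *level* $i$ arrive for each $\lambda\in\mathbb Z_{CS^k}$. Such a sample has a *main chain* of length $S^i$. Its step $j$ consists of the stations $\{\lambda+j\}\times X_i(a_s)$. The output lies in $\mathbb Z_2$ and is the true label.

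If $i\ge1$, the sample also has a *gate* for each $x\in Q$. A gate is a chain of $3hS^i$ single-station steps. The sample's $Ch$ gates are laid consecutively on ring $i$, from a uniformly random announced offset.

The output of gate $x$ is the list of all the sample's main items at stations with $u_i=x$. Formally, we draw the gate items first and define the main items from the gate outputs. The main items are then independent and uniform, as required. All other classifiers report a constant.

Each level has the same total number of main steps,
$$Z=(1-\gamma)DCS^k\,T.$$
The number of classifiers and the number of arrivals per slot are both $O(S^k\log^{2k}S)$.

**What an algorithm knows.** An item is *known* if its classifier has been queried, or if it is a main item whose gate is complete. A step is *complete* if all needed items up to and including that step are known. A chain is complete if its last step is. A sample is *finished* if its main chain is complete at exit.

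A query to step $j\ge2$ is *blind* if step $j-1$ was incomplete at the start of the slot. It is *lucky* if it is blind and returns a needed item.

**Lemma 11.** *Given the history before its slot, a blind query is lucky with probability $1/D$. An unfinished sample is declared correctly with probability $1/2$.*

**Proof:** Consider a chain whose unknown items are independent and uniform. Pick an unknown needed item in its first incomplete step. Given all other items, the map from this item's coordinates for that step onward to the later keys and the output is a triangular bijection. So the later keys and the output are independent and uniform.

Apply this first to the incomplete gates, given the observed gate items. The observed main items only fix some coordinates of the gate outputs. So the later gate keys and the unknown main items stay independent and uniform. Now apply the same argument to the main chain. $\Box$

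**Lemma 12.** *There is an offline algorithm $\mathsf B$ that finishes all but an expected fraction $O(h/S)$ of each level. It gives each level-$i$ sample response time at most $4h^2S^i$.*

**Proof:** A level-$0$ sample runs its single step in its arrival frame.

Consider a sample of level $i\ge1$ that arrives in $i$-block number $b$. If block $b+3h$ is in a different $(i+1)$-block, abandon the sample. This affects a fraction $3h/S$ of the level. Otherwise, run in parallel the $h$ gates indexed by the pattern $R_i$ of block $b+3h$, one step per frame. This takes $3h$ blocks. During block $b+3h$, run the main chain one step per frame. The gates supply all items with $u\in X_{i-1}$, so only stations with $u\in X_i\setminus X_{i-1}$ are queried.

Different levels therefore use disjoint stations at every moment. If all requests are granted, the demand on a classifier in one frame is a sum of independent indicators. Its mean is at most $(1-\gamma)h$ at a main station. At a gate station, at most $3h\cdot hDCS^k$ samples are running gates, and each requests a given classifier with probability $h/(6Ch^2S^kD)$. The mean there is at most $h/2$.

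Abandon any sample that makes a request where the demand exceeds $h$. A sample makes polynomially many requests in $S$. By a Chernoff bound, it is abandoned in this way with probability at most $1/S$. $\Box$

**Lemma 13.** *For every online algorithm of capacity $c$, either $\mathsf{Res}\ge\gamma^2hSZ$, or the unfinished samples have at least $\gamma^2Z$ main steps in expectation.*

**Proof:** Suppose both statements fail. We discard some of the $(k+1)Z$ main steps, and then show that the rest need more capacity than the algorithm has. Constants in $O(\gamma)$ depend only on $k$.

*(i) Unfinished samples.* Discard their steps. There are at most $\gamma^2Z$ in expectation.

*(ii) Late samples.* Discard each level-$i$ sample that stays beyond the $(i+1)$-block of its arrival. At most a fraction $\gamma$ of the level arrives in the last $\gamma$ fraction of such a block. Every other late sample has response time at least $\gamma hS$ times its number of main steps. So this discards $O(\gamma)Z$ steps in expectation. From now on, only slots up to $T$ matter.

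*(iii) Steps that span a boundary.* The *window* of step $j$ consists of the slots after step $j-1$ completes, up to the slot in which step $j$ completes. It may be empty, and for $j=1$ it starts at arrival. Discard the step if its window meets two $1$-blocks.

The windows of a sample are disjoint, and a sample of level $i\ge1$ arrives at the start of a $1$-block. Level $0$ is already covered by (ii). So this discards at most $\mathsf{Res}/(hS)\le\gamma^2Z$ further steps in expectation.

*(iv) Samples with many gates.* Call a level-$i$ gate *started* once it has received $hS^i$ queries. Call it *rushed* once it has received $hS^i$ lucky queries.

Ring $i$ answers at most $6Ch^2S^kD\cdot cT\le12ch^2Z$ queries, and level $i$ has $Z/S^i$ samples. On average, a sample thus has at most $12ch$ started gates. By Lemma 11, it has on average at most $12ch/D$ rushed gates. Discard samples with more than $\gamma Ch$ started gates or more than $\gamma h$ rushed gates. For large $C$ and $D$, Markov's inequality shows that this discards $O(\gamma)Z$ steps in expectation.

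We next show that the remaining samples gain little from their gates. Suppose a gate is not started when an $i$-block begins, but is complete when that block ends. Fewer than $hS^i$ of its $3hS^i$ needed items were queried before the block. Within the block, queries that are not lucky obtain at most one needed item per slot, and so at most $hS^i$ in all. Hence the gate is rushed.

The pattern of an $i$-block is independent of everything seen before the block. Suppose a sample has at most $\gamma Ch$ started gates when the block begins. The number of these that lie in the pattern is a sum of $h$ independent indicators, with mean at most $\gamma h$. It exceeds $2\gamma h$ with probability at most $e^{-\gamma h/3}$. There are polynomially many pairs of a sample and a block, so with probability $1-o(1)$ this never happens. If it does happen, discard all steps.

In expectation, at least $(k+1-O(\gamma))Z$ steps remain. A remaining sample of level $i\ge1$ has, in every slot $t$ of its stay, at most $3\gamma h$ complete gates in $R_i(t)$.

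Call a query in slot $t$ *central* if it goes to a main station $(\lambda,u)$ with $u\in X_0(t)$. Consider a remaining step of level $i$ that completes in slot $t$. By (ii), $X_0(t)\subseteq X_i(a_s)$. So the step has a needed item for each of the $h^k$ points of $X_0(t)$. Gates supply at most $3\gamma h^k$ of these items. Each of the others comes from a lucky query or from a query in the step's window. By (iii), a query of the second kind is central.

The number of central queries is at most
$$CS^kh^kD\cdot cT=\frac{c\,h^kZ}{1-\gamma}.$$
The number of all main queries is at most $C^k$ times this bound. By Lemma 11, for large $D$ the expected number of lucky main queries is at most $\gamma h^kZ$. Dividing by $h^kZ$, we obtain
$$(1-3\gamma)\big(k+1-O(\gamma)\big)\le\frac c{1-\gamma}+\gamma.$$
Since $c<k+1$, this is false for small $\gamma$. $\Box$

**Completing the proof.** Give each level-$i$ sample weight $wS^i$. The total weight is $W=(k+1)wZ$.

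Suppose $\mathsf{alg}$ is $(\epsilon,\Gamma)$-competitive with $\epsilon=\gamma^2/(7(k+1))$. Take $w=4\Gamma h^2/\epsilon$. By Lemma 12, $\Gamma\,\mathsf{Res}(\mathsf B)\le\epsilon W$ and $\mathsf{Acc}(\mathsf B)\ge(1-o(1))W$. Averaging (1) over the input gives $\mathcal U(\mathsf{alg})\ge(1-3\epsilon)W$.

By Lemma 11, the unfinished samples then have at most $6\epsilon(k+1)Z<\gamma^2Z$ main steps in expectation. Moreover,
$$\mathsf{Res}(\mathsf{alg})\le3\epsilon W=12(k+1)\Gamma h^2Z.$$
Lemma 13 now gives $\Gamma=\Omega(S/h)$.

For the Bayes cost, take $w=hS$. The cost of $\mathsf B$ is $O(h^2Z)$ by Lemma 12. Every online algorithm has cost at least $\gamma^2hSZ/2$ by Lemmas 11 and 13. The ratio is again $\Omega(S/h)$.

Given $n$, the construction fits with $S=\Theta(n^{1/k}/\log^2n)$. Both bounds are therefore $\Omega(n^{1/k}/\log^3n)$. This proves the theorem for two classes.

**The Dawid–Skene version.** Let the main output lie in $\mathbb Z_D\times\mathbb Z_2$. For each level $i$, add $2CS^{k-i}$ *final stations*, and assign each sample a uniformly random announced one. In that station, the classifier indexed by the first coordinate of the output reports all of the sample's items. The others report a blank.

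Let the true label be the vector of all $M$ labels. Each classifier now reports a fixed coordinate of the true label. So the labels are conditionally independent, the confusion matrices are common to all samples, and only the prior varies.

The offline algorithm makes its final query during one additional $i$-block. The mean demand per final classifier in that block is at most $hS^i/2$. So Lemma 12 still holds, and the samples that are not abandoned are declared correctly.

Call a sample *exposed* if its items are revealed by a final query made while its main chain is incomplete. Before exposure, blanks only rule out values of the first output coordinate. The later keys and the second output coordinate stay uniform. Hence blind queries are still lucky with probability $1/D$, and a sample that is neither finished nor exposed is correct with probability at most $1/2$.

By slot $T$, an online algorithm makes on average at most $4c$ final queries per sample of each level. Each of a sample's first $D/2$ final queries exposes it with probability at most $2/D$. At most a fraction $8c/D$ of the samples receive more than $D/2$ final queries. So the expected fraction exposed by slot $T$ is at most $16c/D\le\gamma$.

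In Lemma 13, count exposed samples as finished, discard their steps, and count lucky queries only before exposure. Samples exposed after slot $T$ are already discarded in (ii). The others account for $O(\gamma)Z$ steps in expectation, and the rest of the proof is unchanged. $\Box$
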